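\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\title{The Cost of Unknown Distributions in Database De-Anonymization Over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bakirtas and Erkip showed that a database with $m$ rows and $n$ columns can be de-anonymized under noisy column repetitions at every growth rate below $I(X;Y^S|S)$ without knowledge of the distributions, given a fixed alphabet and $\omega(\log n)$ seeds. In this work, we let the alphabet size $q$ and the distributions vary with $n$. We keep their memoryless model and assume a positive growth rate, $q=o(nm)$, $O(m)$ seeds (possibly none), bounded repetitions, and a bounded second moment of the information density. We show that a single scheme achieves $I(X;Y^S|S)$ minus an explicit penalty, given by a scalar Poisson channel. The penalty vanishes, even without seeds, when $q=o(\sqrt{nm})$, and this range cannot be enlarged. When $q$ is of order $\sqrt{nm}$, the penalized rate is the exact matching capacity of a family of secretly keyed obfuscation mechanisms, for every limiting ratio of seeds to rows. These results follow from a sharp threshold for an arbitrary family of models satisfying our assumptions: the mutual information minus the redundancy left by the seeds, under a least favorable prior. Our schemes use exhaustive search and are not computationally efficient.
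\end{abstract}

\section{Introduction}

Removing names from user-level records and adding noise to them does not always protect the users, since the records can be matched with correlated public data~\cite{sweeney,narayanan}. The limits of such attacks have been studied under the names \emph{database alignment} and \emph{database matching}, mostly for an attacker who knows how the data were generated~\cite{cullina,shirani,dai}.

For time-indexed data, Bakirtas and Erkip~\cite{seeded,noisy} considered columns that are randomly deleted or replicated before noise is added. They found the matching capacity to be $I(X;Y^S|S)$ when the distributions are known and a few matched rows, called seeds, are available. In~\cite[Theorem~1]{source}, they achieved the same rate with unknown distributions and $\omega(\log n)$ seeds, where $n$ is the number of columns. The extended version~\cite{journal} removes the seeds when there is no noise. In these results the alphabet is fixed, so the seeds suffice to estimate the joint distribution.

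Attributes such as locations or hashed identifiers, however, take many values. A joint distribution on $q$ symbols has about $q^2$ parameters, and a database with $m$ rows has only $nm$ entries. Motivated by this, we ask how large the alphabet can be before ignorance of the distributions costs the attacker anything, and how much it costs afterwards. Under the assumptions of Remark~\ref{rem:assume}, we show that the conclusion of~\cite{source} holds without seeds for all $q=o(\sqrt{nm})$, a range that is exponential in $n$, and that it fails outside this range. We give a single-letter achievable rate that accounts for both the alphabet size and the seed size, and prove it tight for keyed obfuscation mechanisms. We also characterize the threshold for an arbitrary family of models. These results are information-theoretic: the scheme of~\cite{source} runs in time polynomial in the database size, and ours do not.

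The closest work in spirit is that of Wang and Hu~\cite{wanghu} on Gaussian databases without synchronization errors or seeds. They show that an unknown law costs nothing in dimension $o(\sqrt{m\log m})$, and they find the two-database threshold at that scale for unknown rotations and, more generally, for bounded scaled canonical correlations. Averaging a likelihood over the unknown parameter, conditioning on the correct pairs of a candidate matching, extracting wrong pairs on disjoint users, and an entropy converse all appear in their paper. At the critical scale they control wrong pairs by a Gaussian coupling. Our main technical step, Lemma~\ref{lem:wrong}, does so for general distributions and all repetition patterns at once, using Szemer\'edi's regularity method~\cite{lovasz}. Our minimax choice of a mixture follows the idea of worst-case growth-optimal tests~\cite{safe}. We also use Poissonization and profiles from large-alphabet compression~\cite{osz,xyang}.

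Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conclusion} concludes.

\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and $\log^+=\max(\log,0)$. Logarithms are in base 2. $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. The $s$-fold product of a distribution $p$ is $p^s$, and $\Poi(a)$ is a Poisson variable with mean $a$.

\section{Problem Formulation}\label{sec:problem}

We use the setting of~\cite{source}, except that the alphabet $\mathfrak X$ and the distributions may depend on $n$. The number of rows is $m=m_n$, the alphabet size is $q=q_n$, and the seed size is $\Lambda=\Lambda_n\ge0$. We put $N\triangleq nm$.

\begin{defn}\textbf{(Model)}
A \emph{model} $\theta=(p_{X,Y},p_S)$ consists of a distribution on $\mathfrak X^2$ and a repetition distribution. Let $X\sim p_X$ and $S\sim p_S$ be independent, and let $Y^S$ consist of $S$ conditionally independent outputs of $p_{Y|X}$ with input $X$. We define
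\[
\bar s\triangleq\E S,\qquad J(\theta)\triangleq I(X;Y^S|S),\qquad W(x,y)\triangleq\frac{p_{X,Y}(x,y)}{p_X(x)p_Y(y)},
\]
with $0/0=0$.
\end{defn}

\begin{defn}\textbf{(Databases and Seeds)}
Draw $S_1,\dots,S_n$ i.i.d.\ from $p_S$. Given $S^n$, draw independent \emph{blocks} $(X_{ij},Z_{ij})$, $i\in[m+\Lambda]$, $j\in[n]$, distributed as $(X,Y^{S_j})$. The \emph{clean row} of user $i$ is $X_{i1},\dots,X_{in}$. The \emph{noisy row} is the concatenation of $Z_{i1},\dots,Z_{in}$, without separators.

Let $\sigma$ be an independent uniform permutation of $[m]$. For $i\le m$, the clean row is row $i$ of the \emph{anonymized database} $\mathbf D^{(1)}$, and the noisy row is row $\sigma(i)$ of the \emph{labeled database} $\mathbf D^{(2)}$. For $i>m$, the two rows are revealed together as a \emph{seed}. We write $\mathbf A$ for the array of blocks with $i\le m$, and $\mathbf G$ for the array with $i>m$.
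\end{defn}

\begin{defn}\textbf{(Growth Rate and Error Probability)}
The \emph{database growth rate} is $R=\lim R_n$, where $R_n\triangleq\frac1n\log m$. A \emph{scheme} maps the two databases and the seeds to an estimate $\hat\sigma$. Its error probability is
$P_e(\theta)\triangleq\frac1m\sum_{i=1}^m\Pr_\theta(\hat\sigma(i)\ne\sigma(i))$.
\end{defn}

\begin{rem}\label{rem:assume}\textbf{(Assumptions)}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Throughout, $0<R<\infty$, $q=o(N)$ and $\Lambda=O(m)$.
\item A model is \emph{admissible} if $S\le\smax$ and $\E[\log^2W(X,Y)]\le V$, where the constants $\smax$ and $V$ do not depend on $n$. Every fixed model of~\cite{source} is admissible for some constants.
\end{enumerate}
A \emph{prior} is a finitely supported distribution on admissible models. Under a prior, the model $\Theta$ is drawn first and the data are generated from it. For given $\smax$ and $V$, the asymptotic estimates in our lemmas are uniform over models and priors.
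\end{rem}

\begin{defn}\label{def:penalty}\textbf{(Penalty)}
Let $U$ be uniform on $\mathfrak X^2$. Given $U$, let $T\sim\Poi(nm\bar s\,p_{X,Y}(U))$ and $T'\sim\Poi(n\Lambda\bar s\,p_{X,Y}(U))$ be independent. The \emph{penalty} of $\theta$ is
\[
\Delta_n(\theta)\triangleq\frac{q^2}{N}\,I(U;T|T').
\]
\end{defn}
Here $T$ and $T'$ represent how often a symbol pair occurs in the correctly aligned databases and in the seeds.

\begin{defn}\textbf{(Keyed Obfuscation)}
Fix $p_S$ with finite support and $\bar s>0$. Fix $w_1,\dots,w_d\ge0$ with average 1, not all equal, and let $d$ divide $q$. A \emph{key} is a matrix $\mathbf K\in[d]^{q\times q}$ in which every row contains each value $q/d$ times. Its model has repetition distribution $p_S$ and $p_{X,Y}(x,y)=w_{K_{xy}}/q^2$. We let $w$ be a uniformly chosen term of $w_1,\dots,w_d$ and put $\iota(a)\triangleq I(w;\Poi(aw))$.
\end{defn}

\section{De-Anonymization Algorithm, Achievability and Converse}\label{sec:main}

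We begin with the rates that are achievable when nothing is known about the model.

\begin{thm}\label{thm:main}\textbf{(Main Result)}
Under Remark~\ref{rem:assume}(a), there is a scheme, depending only on the sequences $m_n,q_n,\Lambda_n$, with the following property. If the models $\theta_n$ are admissible for some $\smax,V$ and
\begin{equation}\label{eq:main}
R<\liminf_{n\to\infty}\,\big[J(\theta_n)-\Delta_n(\theta_n)\big],
\end{equation}
then $P_e(\theta_n)\to0$. Moreover,
\begin{equation}\label{eq:penbound}
0\le\Delta_n(\theta)\le\frac{q^2}{N}\log\Big(e\Big(1+\frac{\bar sN}{q^2}\Big)\Big).
\end{equation}
\end{thm}

The next theorem shows that the penalty is exact for keyed obfuscation.

\begin{thm}\label{thm:tight}\textbf{(Tightness)}
Consider keyed obfuscation with $q\log q=o(N)$, $N/q^2\to t\in[0,\infty)$ and $\Lambda/m\to\lambda\in[0,\infty)$. Put $J_0\triangleq\bar s\,\E[w\log w]$ and
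\begin{equation}\label{eq:keycap}
C\triangleq J_0-\frac{\iota((1+\lambda)t\bar s)-\iota(\lambda t\bar s)}{t},
\end{equation}
with $C\triangleq0$ if $t=0$. Then $C<J_0$. There are admissible families $\mathcal P_n$, given by all but a vanishing fraction of the keys, on which $J\to J_0$ and $J-\Delta_n\to C$ uniformly. If $R<C$, the scheme of Theorem~\ref{thm:main} has $\sup_{\mathcal P_n}P_e\to0$. Every scheme has $\sup_{\mathcal P_n}P_e\ge1-C/R-o(1)$.
\end{thm}

For example, $(w_1,w_2)=(0,2)$ replaces each symbol $x$ by a random element of a secret half of the alphabet that depends on $x$. Here $J_0=\bar s$. At $t\bar s=1$, the capacity \eqref{eq:keycap} is about $0.30\,\bar s$ with $o(m)$ seeds and about $0.77\,\bar s$ with $m$ seeds.

\begin{cor}\label{cor:range}\textbf{(Largest Lossless Alphabet)}
If $q=o(\sqrt{nm})$, one seedless scheme has $P_e(\theta_n)\to0$ for all admissible $\theta_n$ with $R<\liminf J(\theta_n)$. If $q\ne o(\sqrt{nm})$, there are $\smax$, $V$ and $\gamma>0$ such that no scheme with $O(m)$ seeds has vanishing worst-case error over the admissible models with $J\ge R+\gamma$.
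\end{cor}

For a fixed model, the first statement gives~\cite[Theorem~1]{source} at every positive rate, without seeds. Both theorems follow from a threshold for arbitrary families. For a family $\mathcal P_n$ of admissible models, let
\begin{equation}\label{eq:Cn}
C_n\triangleq\inf_{\mu}\Big\{\E J(\Theta)-\frac1N I(\Theta;\mathbf A|\mathbf G)\Big\},
\end{equation}
where $\Theta\sim\mu$ and $\mu$ ranges over the priors on $\mathcal P_n$. The subtracted term is the redundancy per entry of compressing the aligned databases after seeing the seeds. For an empty family, we take $C_n=\infty$ and the worst-case error to be 0.

\begin{thm}\label{thm:family}\textbf{(Arbitrary Families)}
Under Remark~\ref{rem:assume}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $R<\liminf C_n$, some scheme has $\sup_{\mathcal P_n}P_e\to0$.
\item Every scheme, even one given $S^n$, has $\sup_{\mathcal P_n}P_e\ge1-C_n/R-o(1)$. In particular, the worst-case error cannot vanish if $R>\liminf C_n$.
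\end{enumerate}
\end{thm}

Section~\ref{sub:marg} shows that the marginals of the two databases are cheap to describe. Section~\ref{sub:score} constructs a score for partial matchings, and Section~\ref{sub:wrong} bounds what wrong pairs can add to it. Sections~\ref{sub:scheme} and~\ref{sub:converse} prove Theorem~\ref{thm:family}, and Section~\ref{sub:penalty} derives the other results.

\subsection{Describing the Marginals}\label{sub:marg}

Fix an admissible model and $s\le\smax$. Let $P_s$ be the law of $(X,Y^s)$ and let $Q_s\triangleq p_X\times p_Y^s$. For $z=(y_1,\dots,y_s)$, put
\[
W_s(x,z)\triangleq\prod_{l=1}^sW(x,y_l),\qquad f(z)\triangleq\sum_xp_X(x)W_s(x,z),\qquad L(x,z)\triangleq\frac{W_s(x,z)}{f(z)},
\]
with $L=1$ where $f=0$. Then $P_s=W_sQ_s$, $p_{Y^s}=fp_Y^s$, $\sum_xp_X(x)L(x,z)=1$ and $J=\E\log L(X,Y^S)$.

Under $P_s$, both $1/f$ and $1/L$ have mean at most 1. Hence $\log^+(1/f)$ and $\log^+(1/L)$ exceed $u$ with probability at most $2^{-u}$, and their $L^2$ norms are at most 3. Since $\log L+\log f=\sum_l\log W(X,Y_l)$,
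\begin{equation}\label{eq:moment}
\|\log^+L\|_{L^2(P_s)},\ \|\log^+f\|_{L^2(P_s)}\le V_0\triangleq\smax\sqrt V+3 .
\end{equation}
For $B>1$, let $W'\triangleq\min(W,B)$ and $W'_s(x,z)\triangleq\prod_lW'(x,y_l)$. By Markov's inequality,
\begin{equation}\label{eq:trunc}
\E_{Q_s}|W_s-W'_s|\le P_s\big(\exists l:W(X,Y_l)>B\big)\le sV/\log^2B .
\end{equation}

We also use two standard facts. First, since geometric laws maximize entropy for a given mean, a vector of $k$ nonnegative integers whose sum has mean at most $a$ has entropy at most
\begin{equation}\label{eq:geom}
k\log\big(e(1+a/k)\big).
\end{equation}
This is $o(N)$ when $k=q$ and $a=O(N)$. Second, for distributions $P,Q$ and bounded $\phi$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:DV}
\E_P\phi\le D(P\|Q)+\log\E_Q2^\phi .
\end{equation}

For $h\le m+\Lambda$, let $\mathbf B_h$ denote the blocks of $h$ users. The next lemma combines Maurey's sampling argument~\cite{pisier} with the covering bound on redundancy of~\cite{yangbarron}.

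\begin{lem}\label{lem:marg}\textbf{(Marginals)}
There is a map $\theta\mapsto\Omega=(\nu_X,\nu_0,\dots,\nu_{\smax})$ with $2^{o(N)}$ values such that $D(p_X\|\nu_X)=o(1)$ and $D(p_{Y^s}\|\nu_s)=o(1)$ for $s\le\smax$. Let $\nu$ be the law under which, given $(\Omega,S^n)$, all $X_{ij}\sim\nu_X$ and $Z_{ij}\sim\nu_{S_j}$ are independent. Then, under any prior,
\begin{equation}\label{eq:Dh}
\mathsf D_h\triangleq\E\,D(P_{\mathbf B_h|\Omega,S^n}\|\nu)=nh\,\E J(\Theta)-I(\Theta;\mathbf B_h)+o(N).
\end{equation}
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$. For a distribution $p$ on $\mathfrak X$, form $\langle p\rangle$ by rounding each mass up to a multiple of $\eta/q$ and normalizing. Then $\langle p\rangle\ge p/(1+\eta)$. It is specified by $q$ nonnegative integers with sum at most $q/\eta+q$, so it has at most $2^{q(2+1/\eta)}$ possible values. Take $\nu_X=\langle p_X\rangle$.

Draw $x_1,\dots,x_k$ i.i.d.\ from $p_X$ and let $\tilde f(z)=\frac1k\sum_iW_s(x_i,z)$. Splitting $W_s$ into $W_s'$ and a remainder, and using \eqref{eq:trunc}, gives
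\[
\E\|\tilde f-f\|_{L^1(p_Y^s)}\le B^s/\sqrt k+2sV/\log^2B .
\]
Choose $B$ and then $k$, depending only on $\eta,\smax,V$, so that this is at most $\eta^3$. Fix $x_1,\dots,x_k$ for which the norm is at most $\eta^3$. The set $\{\tilde f<(1-\eta)f\}$ then has $p_{Y^s}$-probability at most $\eta^2$. Define
\[
\nu_s\triangleq\eta\langle p_Y\rangle^s+\frac{1-\eta}{k}\sum_i\langle p_{Y|X=x_i}\rangle^s\ \ge\ \frac{\eta+(1-\eta)\tilde f}{(1+\eta)^s}\,p_Y^s .
\]
Use the term $\eta$ on that set and the term $(1-\eta)\tilde f$ elsewhere. By \eqref{eq:moment} and Cauchy--Schwarz,
\[
D(p_{Y^s}\|\nu_s)\le s\log(1+\eta)+2\log\tfrac1{1-\eta}+\eta V_0+\eta^2\log\tfrac1\eta .
\]
For fixed $\eta$, the map has $2^{O(q)}$ values. Since $q=o(N)$, letting $\eta\to0$ slowly proves the first claim.

By the first claim, $\E D(P_{\mathbf B_h|\Theta,S^n}\|\nu)=nh(\E J(\Theta)+o(1))$. The same quantity equals $I(\Theta;\mathbf B_h|\Omega,S^n)+\mathsf D_h$. Removing the conditioning changes the mutual information by at most $H(\Omega,S^n)=o(N)$, which gives \eqref{eq:Dh}.
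\end{proof}

\subsection{Scoring Partial Matchings}\label{sub:score}

For $b\ge2$, let $\mathcal G_b$ be the compact set of functions $g:\mathfrak X\times\bigcup_{s\le\smax}\mathfrak X^s\to[1/b,b]$. For a distribution $p$ on $\mathfrak X$, let
\[
g^p(x,z)\triangleq\frac{g(x,z)}{\sum_{x'}p(x')g(x',z)}\in[b^{-2},b^2].
\]
The denominator is at least $1/b$, so
\begin{equation}\label{eq:lip}
|\log g^p-\log g^{p'}|\le2b^2\|p-p'\|_1 .
\end{equation}
Let $\hat p$ be the empirical distribution of the entries of $\mathbf D^{(1)}$. By Cauchy--Schwarz, $\E\|\hat p-p_X\|_1\le\sqrt{q/N}\to0$.

A \emph{candidate pattern} is a vector $r\in\{0,\dots,\smax\}^n$ whose sum is the number of columns of $\mathbf D^{(2)}$. It cuts noisy row $l$ into consecutive strings $Z^r_{l1},\dots,Z^r_{ln}$ of lengths $r_1,\dots,r_n$. Here $l\le m$ indexes the rows of $\mathbf D^{(2)}$, and $l>m$ indexes the seeds.

A \emph{matching} is a set $M\subseteq[m]^2$ with distinct first coordinates and distinct second coordinates. Let $M^*=\{(i,\sigma(i)):i\le m\}$. The correct and wrong parts of $M$ are $M^\circ=M\cap M^*$ and $M^\times=M\setminus M^*$. The seed pairs form $M_0=\{(i,i):m<i\le m+\Lambda\}$.

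Let $\pi$ be a probability measure on $\mathcal G_b$, and let $\rho$ be a probability measure on the weakly compact set of such $\pi$. Define
\begin{align}
g_r[M]&\triangleq\prod_{(i,l)\in M}\prod_{j=1}^ng^{\hat p}(X_{ij},Z^r_{lj}),\qquad
\ell_{\pi,r}(M)\triangleq\log\int g_r[M]\,\pi(dg),\notag\\
\Phi_r(M)&\triangleq\frac1N\int\big[\ell_{\pi,r}(M_0\cup M)-\ell_{\pi,r}(M_0)\big]\rho(d\pi).\label{eq:score}
\end{align}
The \emph{score} $\Phi_r(M)$ is a function of the observations. Let $\Phi'_r(M)$ be the same expression with $p_X$ in place of $\hat p$. Both are at most $2(|M|/m)\log b$. For fixed $b$, \eqref{eq:lip} and $\Lambda=O(m)$ give
\begin{equation}\label{eq:plug}
\E\max_{r,M}|\Phi_r(M)-\Phi'_r(M)|=o(1).
\end{equation}

\begin{lem}\label{lem:mixture}\textbf{(Choice of the Score)}
For every $\gamma>0$, there are a constant $b$ and measures $\rho=\rho_n$ such that
\[
\inf_{\theta\in\mathcal P_n}\E_\theta\Phi_{S^n}(M^*)\ge C_n-\gamma-o(1).
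\]
\end{lem}

\begin{proof}
For a model $\theta$, let $g_\theta=\min(b,\max(1/b,L))$. Then $\min(L,b)\le g_\theta\le L+1/b$. By \eqref{eq:moment},
\[
\E_\theta\log g_\theta^{p_X}(X,Y^S)\ge J(\theta)-\epsilon_b,\qquad\epsilon_b\triangleq V_0^2/\log b+\log(1+1/b).
\]
Choose $b$ so that $(1+\Lambda/m)\epsilon_b\le\gamma$ for all $n$.

Fix a prior $\mu$ on $\mathcal P_n$ and let $\pi$ be the law of $g_\Theta$. Apply \eqref{eq:DV} with $Q=\mu$ and with $P$ the posterior of $\Theta$ given $(\mathbf A,\mathbf G)$. Taking expectations and using \eqref{eq:lip}, we obtain
\[
\E\,\ell_{\pi,S^n}(M_0\cup M^*)\ge n(m+\Lambda)\big(\E J(\Theta)-\epsilon_b\big)-I(\Theta;\mathbf A,\mathbf G)-o(N).
\]
Next, replace $\hat p$ by $\nu_X$ in $\ell_{\pi,S^n}(M_0)$. By \eqref{eq:lip} and Pinsker's inequality, its mean changes by $o(N)$. After this replacement, $2^{\ell_{\pi,S^n}(M_0)}$ has mean 1 under $\nu$. Thus \eqref{eq:DV}, applied conditionally on $(\Omega,S^n)$, and \eqref{eq:Dh} give
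\[
\E\,\ell_{\pi,S^n}(M_0)\le\mathsf D_\Lambda+o(N)=n\Lambda\,\E J(\Theta)-I(\Theta;\mathbf G)+o(N).
\]
Subtracting shows that the point mass $\rho$ at $\pi$ has $\E_\mu\Phi_{S^n}(M^*)\ge C_n-\gamma-o(1)$, uniformly in $\mu$.

The function $(\rho,\mu)\mapsto\E_\mu\Phi_{S^n}(M^*)$ is affine in each argument, and both domains are convex. The domain of $\rho$ is weakly compact, and the function is continuous in $\rho$ because the data take finitely many values. Under these conditions, the minimax theorem~\cite{fan} gives $\max_\rho\inf_\mu=\inf_\mu\max_\rho$, which concludes the proof.
\end{proof}

In Lemmas~\ref{lem:correct} and~\ref{lem:wrong}, $b$ is fixed and the estimates are also uniform in $\rho$. In these lemmas we renumber the noisy rows so that $\sigma$ is the identity, and we put $\kappa\triangleq b^{4(\smax+1)}$. For $M\subseteq M^*$ with $|M|=h$, let $F_r(h)\triangleq\E_\theta[\Phi'_r(M)|S^n]$. By symmetry, this does not depend on the choice of $M$.

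\begin{lem}\label{lem:correct}\textbf{(Correct Pairs)}
For every $\epsilon>0$, with probability $1-o(1)$,
\[
\max_{r,\,M\subseteq M^*}|\Phi_r(M)-F_r(|M|)|\le\epsilon\qquad\text{and}\qquad|F_{S^n}(m)-\E_\theta\Phi_{S^n}(M^*)|\le\epsilon .
\]
\end{lem}

\begin{proof}
By \eqref{eq:plug}, we may work with $\Phi'$. McDiarmid's inequality~\cite{mcdiarmid} states that a function of $k$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^2/(kc^2))$.

Given $S^n$, there are $O(N)$ independent blocks. Each enters at most $\smax+1$ factors of a product in \eqref{eq:score}, and so changes $\Phi'_r(M)$ by at most $2(\log\kappa)/N$. Each deviation therefore has probability at most $2e^{-c'N}$ for a constant $c'>0$. There are at most $(\smax+1)^n2^m=2^{o(N)}$ choices of $(r,M)$, which proves the first claim.

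Changing one $S_j$ and resampling column $j$ changes $\Phi'_{S^n}(M^*)$ by $O(1/n)$. Hence $S_j$ can change $F_{S^n}(m)$ by $O(1/n)$, and the second claim follows in the same way.
\end{proof}

\subsection{Controlling Wrong Pairs}\label{sub:wrong}

Wrong pairs are dependent, because the two rows of one user can occur in different pairs. Keeping only pairs on disjoint users would discard a constant fraction of the data, which we cannot afford when the redundancy is of order $N$. We show instead that a bounded number of symbol labels carries almost all of this dependence.

A \emph{labeling} is a map $x\mapsto\bar x$ from $\mathfrak X$ to $[k]$, applied to strings symbol by symbol. A \emph{cell} is the set of pairs $(x,z)$ with given labels $(\bar x,\bar z)$. For a cell $c$ with $P_s(c)>0$, let
\[
\beta(c)\triangleq\sup_{u,v}\big|\E_{P_s}[u(X)v(Y^s)|c]-\E_{Q_s}[u(X)v(Y^s)|c]\big|.
\]
Here and below, $u$ and $v$ range over functions with values in $[0,1]$.

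\begin{lem}\label{lem:regular}\textbf{(Regular Labels)}
For every $\xi>0$ there is $k=k(\xi,\smax,V)$ such that every admissible model has a labeling into $[k]$ with $\sum_cP_s(c)\beta(c)\le\xi$ for all $s\le\smax$.
\end{lem}

\begin{proof}
Fix $B>1$ and $\zeta>0$. For a labeling, let $\bar W=\E_{Q_1}[W'|\bar X,\bar Y]$ and
\[
\delta(a,a')\triangleq\sup_{u,v}\big|\E_{Q_1}\big[(W'-\bar W)u(X)v(Y)\mathbf 1\{\bar X=a,\bar Y=a'\}\big]\big| .
\]
We first run the usual energy increment argument~\cite{lovasz}, starting from a single label. By bilinearity, each supremum is attained at the indicators of two sets. If $\sum_{a,a'}\delta(a,a')>\zeta$, refine the labeling by all these sets. This turns $k$ labels into at most $k4^{k^2}$. The new $\bar W$ has the same integral as $W'$ on each of the disjoint maximizing rectangles. It thus differs from the old one by more than $\zeta$ in $L^1(Q_1)$, and hence in $L^2(Q_1)$. By orthogonality, $\E_{Q_1}\bar W^2$ grows by more than $\zeta^2$. After at most $B^2/\zeta^2$ steps we reach $\sum_{a,a'}\delta(a,a')\le\zeta$.

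Now let $\bar W_s(x,z)=\prod_l\bar W(x,y_l)$ and $\delta_s(c)=\sup_{u,v}|\E_{Q_s}[(W_s-\bar W_s)uv\mathbf 1_c]|$. Write
\[
W'_s-\bar W_s=\sum_{i=1}^s(W'-\bar W)(x,y_i)\prod_{l<i}\bar W(x,y_l)\prod_{l>i}W'(x,y_l).
\]
In term $i$, fix all $y_l$ with $l\ne i$. The remaining factors, together with $uv$, form a function of $x$ with values in $[0,B^{s-1}]$ times a function of $y_i$ with values in $[0,1]$. On the cell with labels $(a,a_1,\dots,a_s)$, the term therefore contributes at most $B^{s-1}\delta(a,a_i)\prod_{l\ne i}\Pr(\bar Y=a_l)$. Summing and using \eqref{eq:trunc},
\[
\sum_c\delta_s(c)\le sV/\log^2B+sB^{s-1}\zeta .
\]
On a cell $c$ with $P_s(c)>0$, the function $\bar W_s$ is a constant $\omega$, so
\[
\big|P_s(c)\E_{P_s}[uv|c]-\omega Q_s(c)\E_{Q_s}[uv|c]\big|\le\delta_s(c).
\]
Taking $u=v=1$ gives $|P_s(c)-\omega Q_s(c)|\le\delta_s(c)$. Hence $P_s(c)\beta(c)\le2\delta_s(c)$. Choosing $B$ large and then $\zeta$ small concludes the proof.
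\end{proof}

\begin{lem}\label{lem:wrong}\textbf{(Wrong Pairs)}
For every $\epsilon>0$, with probability $1-o(1)$, all candidate patterns $r$ and matchings $M$ satisfy
\[
\Phi_r(M)\le\Phi_r(M^\circ)+R_n\frac{|M^\times|}{m}+\epsilon .
\]
\end{lem}

\begin{proof}
By \eqref{eq:plug}, we may use $p_X$ in place of $\hat p$ throughout. Condition on $S^n$. Fix $\xi>0$ and the labeling of Lemma~\ref{lem:regular}. Let $c_{ij}$ be the cell of block $(i,j)$, and let $\mathcal F$ be generated by all these cells. Given $\mathcal F$, the blocks are independent with laws $P_{S_j}(\cdot|c_{ij})$. Put $\beta^*=\sum_{i\le m}\sum_j\beta(c_{ij})$, so that $\E\beta^*\le\xi N$. Call a matching \emph{wrong} if it has no correct pair.

\emph{Step 1: Reduction to labels.} Fix $g$, $r$ and a wrong matching $M$. In $g_r[M]$, the symbol $X_{ij}$ enters at most one factor, and $Z_{ij}$ enters at most $\smax$ factors. No factor contains both, since $(i,i)\notin M$. With all other blocks fixed, $g_r[M]$ is therefore a positive constant times $u(X_{ij})v(Z_{ij})$, where $u,v\le1$ and $uv\ge1/\kappa$. It follows that
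\[
\E_{P_{S_j}}[uv|c_{ij}]\le\big(1+\kappa\beta(c_{ij})\big)\E_{Q_{S_j}}[uv|c_{ij}].
\]
Use this inequality to replace the block laws by $Q_{S_j}(\cdot|c_{ij})$, one block at a time. At the end, all individual symbols are independent, and each enters at most one factor. Thus
\[
\E\big[g_r[M]\,\big|\,\mathcal F\big]\le e^{\kappa\beta^*}\prod_{(i,l)\in M}\prod_j\bar g(\bar X_{ij},\bar Z^r_{lj}),
\]
where $\bar g(c)=\E_{Q_s}[g^{p_X}|c]$, and $\bar g=1$ on $Q_s$-null cells.

Let $\mathcal H$ be the set of functions $\chi$ from cells to $[0,b^2]$ with $\sum_a\Pr(\bar X=a)\chi(a,\bar z)=1$ for every $\bar z$. The normalization of $g^{p_X}$ gives $\bar g\in\mathcal H$. With $\Gamma_r(i,l)\triangleq\max_{\chi\in\mathcal H}\prod_j\chi(\bar X_{ij},\bar Z^r_{lj})$, we obtain, for every $g$,
\begin{equation}\label{eq:hybrid}
\E\big[g_r[M]\,\big|\,\mathcal F\big]\le e^{\kappa\beta^*}\prod_{(i,l)\in M}\Gamma_r(i,l).
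\end{equation}

\emph{Step 2: Summing over wrong matchings.} Let $k^*=\sum_{s\le\smax}k^{s+1}$, which bounds the number of cells. The product defining $\Gamma_r(i,l)$ depends on the data only through the number of times each cell occurs. Choose one maximizer $\chi$ for each of the at most $(n+1)^{k^*}$ count vectors, and bound the maximum by the sum over these choices. For $i\ne l$, each term has mean 1, because the clean row $i$ is i.i.d.\ and independent of the noisy row $l$. Hence $\E\Gamma_r(i,l)\le(n+1)^{k^*}$.

Call a wrong matching \emph{separated} if no two of its pairs share a user, and let
\[
\Xi_r\triangleq\sum_{M\text{ separated}}\ \prod_{(i,l)\in M}\frac{\Gamma_r(i,l)}{m}.
\]
The factors of each product are independent, and there are at most $\binom mhm^h$ matchings of size $h$. Therefore
\[
\E\,\Xi_r\le\big(1+(n+1)^{k^*}\big)^m=2^{o(N)}.
\]
In a wrong matching, each pair shares a user with at most two other pairs. Greedy coloring splits it into three separated matchings, possibly empty, so
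\begin{equation}\label{eq:three}
\sum_{M\text{ wrong}}\ \prod_{(i,l)\in M}\frac{\Gamma_r(i,l)}{m}\le\Xi_r^3 .
\end{equation}

\emph{Step 3: General matchings.} By Jensen's inequality in $\rho$,
\[
2^{N(\Phi'_r(M)-\Phi'_r(M^\circ))}\le\int\frac{\int g_r[M^\times]\,g_r[M_0\cup M^\circ]\,\pi(dg)}{\int g_r[M_0\cup M^\circ]\,\pi(dg)}\,\rho(d\pi).
\]
The right side is an average of $g_r[M^\times]$ under a probability measure determined by the users in $M_0\cup M^\circ$. These users do not occur in $M^\times$, and given $\mathcal F$ they are independent of those who do. So its conditional mean obeys the bound \eqref{eq:hybrid} for $M^\times$. There are at most $2^m$ choices of $M^\circ$. By \eqref{eq:three}, the sum
\[
\Sigma\triangleq\sum_{r,M}m^{-|M^\times|}\,2^{N(\Phi'_r(M)-\Phi'_r(M^\circ))}
\]
satisfies $\E[\Sigma|\mathcal F]\le2^me^{\kappa\beta^*}(\sum_r\Xi_r)^3$.

By Markov's inequality, both $e^{\kappa\beta^*}$ and $\sum_r\Xi_r$ are at most $2^{\epsilon N/5}$, except with probability $8\kappa\xi/\epsilon+o(1)$. When they are, $\Pr(\Sigma>2^{\epsilon N}|\mathcal F)\le2^{m-\epsilon N/5}\to0$. Since $\xi$ is arbitrary, $\Sigma\le2^{\epsilon N}$ with probability $1-o(1)$. Each term of $\Sigma$ then obeys the same bound, which is the claim.
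\end{proof}

\subsection{De-Anonymization Scheme}\label{sub:scheme}

We now prove Theorem~\ref{thm:family}(a). The scheme charges each pair slightly more than a wrong pair can earn. The best matching under this charge need not be complete, so the scheme covers the rows with several matchings.
\begin{enumerate}[label=\textbf{\arabic*)}]
\item Fix $\gamma>0$ with $R+4\gamma<\liminf C_n$. Take $b$ and $\rho$ from Lemma~\ref{lem:mixture}, and let $\tau=\lceil2(\log b)/\gamma\rceil$.
\item For each matching $M$, compute $\Psi(M)\triangleq\max_r\Phi_r(M)-(R_n+\gamma)|M|/m$.
\item Among all tuples of matchings $(M_1,\dots,M_\tau)$, possibly overlapping, whose union is the graph of a permutation, select one that maximizes $\min_{1\le i\le\tau}\Psi(M_i)$.
\item Output that permutation as $\hat\sigma$.
\end{enumerate}

Fix $\epsilon\in(0,\gamma/2)$ and suppose that the events of Lemmas~\ref{lem:correct} and~\ref{lem:wrong} hold. Let
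\[
\psi\triangleq\max_{r,h}\big[F_r(h)-(R_n+\gamma)h/m\big],
\]
and let $h^*$ be the size in a maximizer. Taking $(r,h)=(S^n,m)$ and using Lemmas~\ref{lem:mixture} and~\ref{lem:correct}, we get $\psi\ge C_n-R_n-2\gamma-\epsilon-o(1)\ge\gamma$ for large $n$. Since $F_r(h)\le2(h/m)\log b$, this forces $h^*\ge m/\tau$.

Thus $M^*$ is a union of $\tau$ subsets of size $h^*$, and each has $\Psi\ge\psi-\epsilon$. The selected matchings must then also have $\Psi\ge\psi-\epsilon$. On the other hand, Lemmas~\ref{lem:correct} and~\ref{lem:wrong} give, for every $M$,
\[
\Psi(M)\le\Psi(M^\circ)-\gamma\frac{|M^\times|}{m}+\epsilon\le\psi+2\epsilon-\gamma\frac{|M^\times|}{m}.
\]
Each selected matching therefore has at most $3\epsilon m/\gamma$ wrong pairs, and $\sup_{\mathcal P_n}P_e\le3\tau\epsilon/\gamma+o(1)$. The scheme does not depend on $\epsilon$, so letting $\epsilon\to0$ proves Theorem~\ref{thm:family}(a).

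\subsection{Converse}\label{sub:converse}

Fix a prior on $\mathcal P_n$, and let $\bar P_e$ be the average error of a scheme. Reveal $O=(\mathbf G,\Omega,S^n)$, which is independent of $\sigma$, and write $\mathbf D=(\mathbf D^{(1)},\mathbf D^{(2)})$. The law $\nu$ is invariant under permutations of the noisy rows. By the chain rule and \eqref{eq:Dh},
\begin{align*}
I(\sigma;\mathbf D|O)&\le\E D(P_{\mathbf D|\sigma,O}\|\nu)=\E D(P_{\mathbf A|O}\|\nu)\\
&=\mathsf D_{m+\Lambda}-\mathsf D_\Lambda=N\,\E J(\Theta)-I(\Theta;\mathbf A|\mathbf G)+o(N).
\end{align*}
Fano's inequality, applied to each $\sigma(i)$, gives $H(\sigma|\mathbf D,O)\le m+\bar P_e\,m\log m$. Also $H(\sigma)\ge m\log(m/e)$. Dividing by $N$, we get
\[
(1-\bar P_e)R\le\E J(\Theta)-\tfrac1NI(\Theta;\mathbf A|\mathbf G)+o(1).
\]
Since $\bar P_e\le\sup_{\mathcal P_n}P_e$, taking the infimum over priors proves Theorem~\ref{thm:family}(b).

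\subsection{Evaluating the Penalty}\label{sub:penalty}

We first show that the repetitions affect the redundancy only through $\bar s$, up to $o(N)$.

\begin{lem}\label{lem:poisson}\textbf{(Poissonization)}
Let $h\le m+\Lambda$. Given $\Theta$, let $\mathbf T_h$ have independent entries $\Poi(nh\bar s\,p_{X,Y}(u))$, $u\in\mathfrak X^2$. Then $I(\Theta;\mathbf B_h)=I(\Theta;\mathbf T_h)+o(N)$.
\end{lem}

\begin{proof}
Assume $h\ge1$. Given $\Theta$, prepare for each $x$ in the support of $p_X$ an independent i.i.d.\ stream with law $p_{Y|X=x}$. Generate $\mathbf B_h$ by drawing $S^n$ and the $X_{ij}$, and then reading the noisy symbols from the streams in a fixed order. This uses the first $a_x=\sum_{i,j}S_j\mathbf 1\{X_{ij}=x\}$ symbols of stream $x$. Call these prefixes $\mathbf E$. Let $\mathbf E'$ be the prefixes of independent lengths $a'_x\sim\Poi(nh\bar s\,p_X(x))$.

The symbol counts of $\mathbf E'$ have the law of $\mathbf T_h$ and are sufficient for $\Theta$, so $I(\Theta;\mathbf E')=I(\Theta;\mathbf T_h)$. Likewise, $\mathbf E$, $S^n$ and the symbol counts of the $X_{ij}$ form a sufficient statistic of $\mathbf B_h$. The last two have entropy $o(N)$ by \eqref{eq:geom}, so $I(\Theta;\mathbf B_h)=I(\Theta;\mathbf E)+o(N)$.

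Let $\Omega'$ consist of all $a_x$, all $a'_x$, and the rounding $\langle p_Y\rangle$ from Lemma~\ref{lem:marg} with $\eta=1/2$. Then $H(\Omega')=o(N)$, and
\[
I(\Theta;\mathbf E)-I(\Theta;\mathbf E')\le H(\Omega')+I(\Theta;\mathbf E|\mathbf E',\Omega').
\]
Given $(\Theta,\mathbf E',\Omega')$, the symbols of $\mathbf E$ outside $\mathbf E'$ are independent channel outputs. Comparing them with i.i.d.\ draws from $\langle p_Y\rangle\ge p_Y/2$ bounds the last term by
\begin{equation}\label{eq:extra}
\E\sum_x|a_x-a'_x|(1+D_x),\qquad D_x\triangleq D(p_{Y|X=x}\|p_Y).
\end{equation}
Given $\Theta$, the variables $a_x$ and $a_x'$ have equal means, and their variances are $O(Np_X(x)+N^2p_X(x)^2/n)$. Jensen's inequality gives $\sum_xp_X(x)D_x^2\le V$. By Cauchy--Schwarz, \eqref{eq:extra} is $O(\sqrt{qN}+N/\sqrt n)=o(N)$. The same argument applies with $\mathbf E$ and $\mathbf E'$ exchanged.
\end{proof}

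Let $\mathbf T$ and $\mathbf T'$ be conditionally independent copies of $\mathbf T_m$ and $\mathbf T_\Lambda$. Their sum is sufficient for $\Theta$ and is distributed as $\mathbf T_{m+\Lambda}$. Applying Lemma~\ref{lem:poisson} with $h=m+\Lambda$ and $h=\Lambda$ yields
\begin{equation}\label{eq:condpoi}
I(\Theta;\mathbf A|\mathbf G)=I(\Theta;\mathbf T|\mathbf T')+o(N).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be the empirical distribution of the $q^2$ pairs $(T_u,T'_u)$, and let $a=\sum_u(T_u+T'_u)$. There are $O(a^{2/3})$ possible nonzero pairs with sum at most $a^{1/3}$, and at most $a^{2/3}$ indices $u$ have a larger sum. Listing the nonzero pairs that occur, with their multiplicities, thus describes $\Pi$ in $O(a^{2/3}\log(a+1))=O(a^{3/4})$ bits. As $\E a=O(N)$, Jensen's inequality and \eqref{eq:geom} give $H(\Pi)=O(N^{3/4})$.

Let $U$ be an independent uniform index. Given $(\Pi,\Theta)$, the pair $(T_U,T'_U)$ has law $\Pi$. Hence
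\begin{align*}
H(\mathbf T|\mathbf T')&\le H(\Pi)+\sum_uH(T_u|T'_u,\Pi)\le H(\Pi)+q^2H(T_U|T'_U,\Pi)\\
&=H(\Pi)+q^2H(T_U|T'_U,\Pi,\Theta)\le o(N)+q^2H(T_U|T'_U,\Theta).
\end{align*}
Also $H(\mathbf T|\mathbf T',\Theta)=q^2H(T_U|T'_U,U,\Theta)$. Subtracting gives $I(\Theta;\mathbf T|\mathbf T')\le N\E\Delta_n(\Theta)+o(N)$. By \eqref{eq:condpoi}, every admissible family satisfies
\[
C_n\ge\inf_{\theta\in\mathcal P_n}\big[J(\theta)-\Delta_n(\theta)\big]-o(1).
\]

For $k=1,2,\dots$, let $\mathcal P_n^k$ contain the models that are admissible with $\smax=V=k$ and have $J-\Delta_n\ge R+1/k$. These families increase with $k$. By Theorem~\ref{thm:family}(a), there are $n_1<n_2<\cdots$ and schemes such that the $k$th scheme has error at most $1/k$ on $\mathcal P_n^k$ for all $n\ge n_k$. Use the $k$th scheme when $n_k\le n<n_{k+1}$. An admissible sequence satisfying \eqref{eq:main} lies in $\mathcal P_n^k$ for some fixed $k$ and all large $n$, so its error vanishes.

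Finally, \eqref{eq:penbound} follows from $I(U;T|T')\le H(T)$, $\E T=\bar sN/q^2$ and \eqref{eq:geom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{The family.} Note that $q\to\infty$. Draw a uniform key, so that its rows are independent. Then $qp_Y(y)$ is an average of $q$ independent bounded variables with mean 1. By Hoeffding's inequality, $p_Y\ge1/(2q)$ everywhere with probability $1-o(1)$. In that case $W\le2\max_iw_i$. Since $\log^+(1/W)$ has $L^2(P_1)$ norm at most 3, the model is admissible with a fixed $V$.

For $s\le\smax$, we have
\[
I(X;Y^s)=s\,\E[w\log w]-D(p_{Y^s}\|\mathrm{Unif}),\qquad q^sp_{Y^s}(z)=\frac1q\sum_x\prod_lw_{K_{xy_l}} .
\]
If the symbols of $z$ are distinct, the last expression is an average of $q$ independent bounded variables with mean $1+O(1/q)$. The other strings form an $O(1/q)$ fraction, and the expression is bounded on them. So the expected $\chi^2$ divergence of $p_{Y^s}$ from the uniform law is $O(1/q)$. With probability $1-o(1)$, therefore, $D(p_{Y^s}\|\mathrm{Unif})\le q^{-1/2}$ for all $s\le\smax$. Call a key \emph{good} if this holds and $p_Y\ge1/(2q)$. Let $\mathcal P_n$ consist of the models of good keys. On this family, $J\to J_0$ uniformly.

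\emph{The penalty.} Put $t_n=N/q^2$ and $\lambda_n=\Lambda/m$. In Definition~\ref{def:penalty}, the counts depend on $U$ only through $w_{K_U}$, which has the law of $w$, and $T+T'$ is sufficient for it. For every key,
\[
\Delta_n=\frac{\iota((1+\lambda_n)t_n\bar s)-\iota(\lambda_nt_n\bar s)}{t_n}.
\]
If $t>0$, continuity of $\iota$ gives $J_0-\Delta_n\to C$. The limiting penalty is positive, because $w$ remains nonconstant given $T'=0$. For $t=0$, use
\[
0\le a\,\E[w\log w]-\iota(a)=D\big(\mathrm{Law}(\Poi(aw))\,\|\,\mathrm{Law}(\Poi(a))\big)\le\log\E e^{a(w-1)(w'-1)}=O(a^2)
\]
as $a\to0$, where $w'$ is an independent copy of $w$ and the inequality is $D\le\log(1+\chi^2)$. This gives $\Delta_n\to J_0>0$. In both cases $J-\Delta_n\to C<J_0$. If $R<C$, Theorem~\ref{thm:main} applies to every sequence of models from $\mathcal P_n$, so $\sup_{\mathcal P_n}P_e\to0$.

\emph{The converse.} Let $\mathbf K$ be uniform on the good keys. Each row of a key has at least $d^q/(q+1)^d$ possible values, so $H(\mathbf K)\ge q^2\log d-O(q\log q)$. For an independent uniform index $U$, the entry $K_U$ is uniform on $[d]$, and
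\[
H(\mathbf K|\mathbf T,\mathbf T')\le\sum_uH(K_u|T_u,T'_u)\le q^2H(K_U|T_U,T'_U).
\]
Thus $I(\mathbf K;\mathbf T,\mathbf T')\ge q^2\iota((1+\lambda_n)t_n\bar s)-o(N)$. The channel from $\mathbf K$ to $\mathbf T'$ is memoryless, so concavity of mutual information in the input law gives
\[
I(\mathbf K;\mathbf T')\le\sum_uI(K_u;T'_u)\le q^2\iota(\lambda_nt_n\bar s).
\]
The counts depend on $\mathbf K$ only through its model $\Theta$. Subtracting, $I(\Theta;\mathbf T|\mathbf T')\ge N\Delta_n-o(N)$. By \eqref{eq:Cn} and \eqref{eq:condpoi}, $C_n\le C+o(1)$, and Theorem~\ref{thm:family}(b) concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
If $q^2=o(N)$, then $\Delta_n\to0$ by \eqref{eq:penbound}, and Theorem~\ref{thm:main} applies with $\Lambda=0$.

Otherwise, there is a subsequence on which $q\ge\sqrt{N/t}$ for some $t\in(0,\infty)$ and $\Lambda/m$ converges. Choose $d$ with $\log d>R$, let $(w_1,\dots,w_d)=(d,0,\dots,0)$, and let $S$ be Bernoulli with mean $\bar s$. Use keyed obfuscation on a sub-alphabet whose size is a multiple of $d$ asymptotic to $\sqrt{N/t}$. At $\bar s=R/\log d$ we have $C<J_0=R$. By continuity, a slightly larger $\bar s$ gives $C<R<J_0$. The proof of Theorem~\ref{thm:tight} applies along the subsequence and gives the claim with $\gamma=(J_0-R)/2$.
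\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied distribution-agnostic de-anonymization under noisy column repetitions when the alphabet grows with the database. Under the assumptions of Remark~\ref{rem:assume}, unknown distributions cause no worst-case loss of rate precisely when $q=o(\sqrt{nm})$, and in that range seeds are unnecessary. For a general family of models, the threshold is the mutual information minus the redundancy left by the seeds, under a least favorable prior. A scalar Poisson channel bounds this redundancy for every family and gives its exact value for keyed obfuscation. We do not claim that this single-letter bound is tight for every family. The behavior exactly at the threshold, alphabets comparable to or larger than $nm$, and efficient schemes at these rates are not settled here.

\end{document}
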